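# Certified Learning of Multiple Steady States from Incomplete Data: Optimal Rates through Bifurcations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to find the steady states of an unknown $C^s$ dynamical system with $n$ unknowns and $m$ parameters. The solution set is assumed to be a manifold, but its projection to the parameter space may be arbitrarily singular. The data come from $N$ experiments at random parameters, each of which reports a given steady state with probability at least $p$ and with error at most $\delta$. We construct target functions from the data, and an equation-free algorithm that returns disjoint sets, each guaranteed to contain a steady state. At a new parameter, it returns a wrong number of steady states with probability
$$O\big((pN)^{-(s-1)/(m+s-1)}+\delta^{1-1/s}\big),$$
uniformly in $n$. No method has a better worst-case rate. Under a margin condition, linear stability is learned with the same exponent of $N$. For generic systems and exact data, the algorithm attains the larger exponent $\min_r (s+r^2+r-2)/(m+r)$, where $r$ runs over the coranks of the bifurcations. This exponent is also optimal.

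## 1. Introduction

We study how many observations are needed to count, locate and classify the steady states of the system
$$\frac{dU}{dt}=G(U,\Theta),\qquad U\in\mathbb R^n,\quad \Theta\in\mathbb R^m,$$
when the function $G$ is unknown. Such systems describe chemical reactions, gene regulation and ecosystems. Their steady states appear and disappear as $\Theta$ varies, and the resulting partition of the parameter space is the phase diagram. Experiments and nonlinear solvers supply steady states at finitely many parameters only, and they usually overlook some.

Zhang, Cloninger, Li and Tian [19] proposed to learn all steady states from such data with a parameter-solution neural network. They proved that it approximates, in $L^2$, a target function whose peaks are the steady states. Numerically, they measured the fraction of parameters at which the predicted number of solutions is wrong, and found it insensitive to missing observations. They asked for a treatment of incomplete data, and for a way to locate solutions without a grid when $n$ is large. Their theorem does not cover these questions: an $L^2$ bound does not control the number of peaks, and it does not involve the sample size.

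Phase diagrams have also been learned by classifying parameters [5, 14], and set-valued solution maps have been represented by iterated networks [12]. The closest rate results known to us concern two other problems. Muzaffar, Dyn and Levin [13] approximate set-valued functions of one variable near changes of topology. Aamari and Levrard [1] estimate a $C^s$ manifold in Hausdorff distance at the nearly optimal rate $(\log N/N)^{s/m}$, provided that the sampling density is bounded below. In our problem this density vanishes at every bifurcation. Moreover, two very close manifolds can have different numbers of points over a parameter. We know of no earlier minimax rate for the number of steady states.

**Overview of our approach.** There are five parts.

(1) *Target functions.* Each small group of observations defines a function of $(U,\Theta)$ that, where it is small, bounds the distance to the unknown solution set.

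(2) *A certified algorithm.* A degree test on the sublevel sets of these functions proves that steady states exist. The algorithm never reports a spurious steady state or the same one twice. It uses no grid, and its cost is linear in $n$.

(3) *The optimal rate.* Theorem 3.1 gives upper and lower bounds that match in $N$, $p$ and $\delta$. The phase boundaries need not be regular, and the number of steady states need not be bounded. Observations may be missing for any reason, for example because only stable states are seen. Theorem 3.2 treats stability.

(4) *Generic systems.* Theorem 4.2 gives the optimal exponent near each generic system, and the same algorithm attains it. For large $s$ the exponent is set by the bifurcations of highest corank, although these are the rarest.

(5) *Examples.* For the Gray–Scott model studied in [19], any polynomial rate is attainable, whereas methods that use only the numbers of solutions cannot beat $1/N$. We also treat analytic systems with crossing branches.

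Several ingredients are classical. The target functions adapt local polynomial reproduction [16] and the minimal formulas of [8], and the use of boundedly many points is in the spirit of [9]. Topological certificates from samples appear in [4]. We also use bases of maximal volume [2], the leave-one-out analysis of closure algorithms [11], Assouad's method [15], and Yomdin's quantitative Sard theorem [17, 18].

Section 2 formulates the problem and gives the algorithms. Section 3 proves the general rates. Section 4 treats generic systems and examples, and section 5 lists the remaining questions.

## 2. Target Functions and Algorithms

### 2.1. Problem formulation and assumptions

Write $z=(U,\Theta)$ and $\pi z=\Theta$. Let $\mathcal D\subset\mathbb R^{n+m}$ and $\Omega\subset\mathbb R^m$ be bounded open sets. Fix an integer $s\ge2$ and a number $L\ge1$. For $G\in C^s(\mathcal D;\mathbb R^n)$, put
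$$\mathcal M=G^{-1}(0),\qquad \mathcal M_\Omega=\mathcal M\cap\pi^{-1}(\overline\Omega),\qquad S^\Theta=\mathcal M\cap\pi^{-1}(\Theta).$$
The points of $S^\Theta$ are the steady states at $\Theta$. Derivatives are measured in operator norm. We make three assumptions.

- **(A1)** For each $z\in\mathcal M_\Omega$, the ball $B(z,1/L)$ lies in $\mathcal D$. On this ball, $\|D^jG\|\le L$ for $1\le j\le s$, and the $n$ singular values of $DG=(D_UG,D_\Theta G)$ are at least $1/L$.
- **(A2)** The $m$-dimensional volume of $\mathcal M$ is at most $L$.
- **(A3)** The *experiments* $(\Theta_i,O_i)$, $1\le i\le N$, are independent and identically distributed. The parameter $\Theta_i\in\Omega$ has a density $\rho\le L$, and $O_i$ is a finite subset of $S^{\Theta_i}$. For each point of $O_i$ we receive a *record*, which is an arbitrary point of $\mathbb R^{n+m}$ within distance $\delta$ of it.

Assumption (A1) is the full-rank condition of numerical continuation. It allows $D_UG$ to degenerate to any order and in any number of directions, but it excludes crossings of branches.

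A point $z\in S^\Theta$ is *$p$-observable* if an experiment with parameter $\Theta$ contains it with conditional probability at least $p$. Different steady states need not be detected independently.

In all probability statements, $\Theta$ is a new parameter with density $\rho$, and the probability is taken over $\Theta$ and the data. If a method predicts $\widehat{\mathcal N}(\Theta)$ steady states, its error is
$$W=\mathbb P\big(\widehat{\mathcal N}(\Theta)\ne|S^\Theta|\big).$$
This is the quantity called *Wrong-soln* in [19]. Unless stated otherwise, positive constants $c,C,C_1,\dots$ depend only on $m,s,L$.

### 2.2. Target functions

Let $K=\binom{m+s-1}{m}$. A *stencil* is a nonempty list $A=(z_1,\dots,z_k)$ of at most $K$ records. Its target function is
$$\Phi_A(z)=\Lambda\inf_{\sum a_i=1}\Big\{\sum_{j=1}^{s-1}\Big\|\sum_i a_i(z_i-z)^{\otimes j}\Big\|+\sum_i|a_i|\big(|z_i-z|^s+\delta\big)\Big\}.$$
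The weights $a_i$ are real. The tensor norm is Euclidean, so its square is the polynomial kernel sum $\sum_{i,l}a_ia_l\langle z_i-z,z_l-z\rangle^j$. The constant $\Lambda\ge1$, and a constant $\epsilon_0$ used below, are fixed in Lemma 3.4.

### 2.3. Locating solutions

Fix $\Theta$, a stencil $A$ and a radius $\epsilon\le\epsilon_0$, and let $B=\overline B(\Theta,\epsilon)$. A connected component $Y$ of
$$\{z\in\mathbb R^n\times B:\ \Phi_A(z)\le\epsilon/2\}$$
is a *candidate* if the map
$$\pi_*:H_m\big(Y,\,Y\cap\pi^{-1}(\partial B)\big)\to H_m(B,\partial B)$$
in homology modulo 2 is nonzero. For $m=1$ this says that $Y$ reaches both ends of the interval $B$. A candidate always meets $\pi^{-1}(\Theta)$. Its *enclosure* is its open $\epsilon$-neighborhood.

**Algorithm 2.1.** The input consists of the records, $\Theta$, $N$, $s$, $L$ and $\delta$.

*Step 1.* List the candidates for all stencils and all radii $2^{-j}\epsilon_0$ with integer $0\le j\le s\log_2N$.

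*Step 2.* Go through them in order of nondecreasing radius. Keep a candidate if its enclosure is disjoint from those already kept.

*Step 3.* Return the kept enclosures and their number $\widehat{\mathcal N}(\Theta)$. For each kept $Y$, also return a point of $Y\cap\pi^{-1}(\Theta)$, called its *center*.

The algorithm uses neither $p$ nor $\rho$. We will have $\epsilon_0\le1/2$, so every interval $[t,2t]$ with $N^{-s}\le t\le\epsilon_0$ contains one of its radii.

**Remark 2.2 (Cost).** Each test involves at most two stencils. Let $X$ be the span of the $U$-components of their records. Their target functions depend on $U$ only through its projection onto $X$ and its distance from $X$. Each test is therefore a semialgebraic problem of bounded complexity in at most $2K+m+1$ variables. Components, homology and intersections can then be computed by triangulation in boundedly many operations [3]. With $R$ records, a query costs $O(nR^{2K}\log^2(2N))$ operations in exact real algebraic arithmetic.

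### 2.4. Determining stability

Suppose that each record is labeled stable or unstable, according to whether all eigenvalues of $D_UG$ have negative real part. Put
$$h=(\log N/N)^{1/(m+s-1)},\qquad \varrho=C_2h^s,$$
with $C_2$ fixed in the proof of Theorem 3.2. Tile $\mathbb R^{n+m}$ by half-open cubes of side $h$. Consider the $n\times n$ matrix fields $H$ that are polynomial of degree at most $s-2$ on each cube. Such a field labels each point $z$ by the eigenvalues of $H(z)$.

We say that $H$ *errs* on an experiment if the experiment has at most $N$ records and, for one of them, $H$ fails to give the recorded label throughout the closed ball of radius $\varrho$ around it. We choose a field $\widehat H$ that errs on the fewest experiments, and use it to label the centers.

## 3. Learning Theory for Multiple Steady States

A *branch* through $z^*\in S^\Theta$ is a continuous map $\gamma$ from a ball around $\Theta$ into $\mathcal M$, with $\pi\gamma=\mathrm{id}$ and $\gamma(\Theta)=z^*$. We say that $z^*$ is *located with accuracy $\epsilon$* if some returned enclosure has two properties:

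- it contains $z^*$ and no other point of $S^\Theta$;
- its center is within $\epsilon$ of $\gamma(\overline B(\Theta,\epsilon))$, for a branch $\gamma$ through $z^*$.

The following theorem is our main result.

**Theorem 3.1.** *Assume (A1)–(A3). Let $p\in(0,1]$ and*
$$h=\max\big\{(pN)^{-1/(m+s-1)},\ \delta^{1/s}\big\}.$$

1. *For all data and all $\Theta\in\Omega$, every enclosure returned by Algorithm 2.1 contains a point of $S^\Theta$. Hence $\widehat{\mathcal N}(\Theta)\le|S^\Theta|$.*
2. *With probability at least $1-Ch^{s-1}$, every $p$-observable point of $S^\Theta$ is located with an accuracy $\epsilon\le Ch^s$. In particular, $W\le Ch^{s-1}$ if all steady states at almost every parameter are $p$-observable.*
3. *Let $\Omega=(0,1)^m$ and $L\ge L_0(m,s)$, and let $n$ be arbitrary. For every method there are a system and data satisfying (A1)–(A3), with all steady states at almost every parameter $p$-observable, such that $W\ge c\min\{1,h^{s-1}\}$.*

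Stability requires a further assumption, since eigenvalues could stay near the imaginary axis along a whole branch.

- **(A4)** There is $L'$ such that, for all $t>0$, the following event has probability at most $L't$: at some point of $S^\Theta$, the matrix $D_UG$ is within $t$ of a matrix with an eigenvalue on the imaginary axis.

**Theorem 3.2.** *Assume (A1)–(A4), $\delta=0$ and $N\ge2$. With probability at least*
$$1-C'(\log N/N)^{(s-1)/(m+s-1)},$$
*every $p$-observable point of $S^\Theta$ is located and its center is labeled correctly. Here $C'$ depends only on $m,s,L,n,p,L'$.*

Assumption (A4) is automatic when $D_UG$ is symmetric. In that case the event gives a unit vector $u$ with $|D_UG\,u|\le t$. Then $(u,0)$ is within $Lt$ of the tangent space of $\mathcal M$, so the Jacobian of $\pi|_{\mathcal M}$ is at most $2Lt$. The area formula gives (A4) with $L'=2L^3$. The systems used for Theorem 3.1(3) have diagonal $D_UG$, so the exponent in Theorem 3.2 is optimal.

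The upper bounds are proved in two steps. We first show that every candidate contains a steady state in its enclosure, and that a steady state is located whenever some target function is small along its branch. We then show that this happens with high probability.

### 3.1. Correctness of the enclosures

Put $h_0=1/(8L^2)$, and let $B_t$ be the ball of radius $t$ around $0\in\mathbb R^m$.

**Lemma 3.3 (Charts).** *Let $z_0\in\mathcal M_\Omega$, and let $T:\mathbb R^m\to\ker DG(z_0)$ be a linear isometry. There is a $C^s$ map $\phi:B_{h_0}\to\mathcal M$ with*
$$\phi(0)=z_0,\quad T^*(\phi(x)-z_0)=x,\quad \|D\phi\|\le2,\quad \|D^j\phi\|\le C\ \ (1\le j\le s).$$
*On $B(z_0,h_0)$, the map $\nu(z)=\phi(T^*(z-z_0))$ satisfies $|z-\nu(z)|\le2L|G(z)|$. For each $h<h_0$, the set $\mathcal M_\Omega$ is covered by at most $Ch^{-m}$ sets of the form $\phi(\overline B_h)$.*

*Proof.* Write $z=z_0+Tx+y$ with $y\perp\ker DG(z_0)$. Let $J$ be the restriction of $DG(z_0)$ to this orthogonal complement, so that $\|J^{-1}\|\le L$. For $|x|,|y|\le h_0$ we have $\|DG(z)-DG(z_0)\|\le1/(4L)$. Hence $y\mapsto y-J^{-1}G(z)$ maps the ball $|y|\le h_0$ into itself and contracts by the factor $1/4$. Its fixed point defines $\phi(x)$, and the contraction estimate gives the bound on $|z-\nu(z)|$. Implicit differentiation bounds the derivatives of $\phi$ using operator norms only, so the bounds do not involve $n$.

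In particular, $\mathcal M\cap\overline B(z_0,h)\subset\phi(\overline B_h)$. Take a maximal $h$-separated subset of $\mathcal M_\Omega$. The balls of radius $h/2$ around its points are disjoint, and each contains a set $\phi(B_{h/4})$ of volume at least $ch^m$. Now use (A2). ∎

**Lemma 3.4.** *For suitable $\Lambda$ and $\epsilon_0\le h_0/8$, depending only on $m,s,L$, every candidate $Y$ of radius $\epsilon$ has a continuous map $\nu_Y:Y\to\mathcal M$ such that $|\nu_Y(z)-z|\le\epsilon/2$ and $\nu_Y(Y)$ meets $S^\Theta$.*

*Proof.* Since $\sum|a_i|\ge1$, we have $\Phi_A(z)\ge\min_i|z_i-z|^s+\delta$. Thus $\delta\le\epsilon$, and $Y$ lies in a union of at most $K$ balls of radius $\epsilon^{1/s}$ around records. Being connected, $Y$ has diameter at most $2K\epsilon^{1/s}$. For small $\epsilon_0$, it therefore lies in $B(z_0,h_0)$ for some $z_0\in\mathcal M_\Omega$. Let $\nu_Y$ be the map of Lemma 3.3.

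Fix $z\in Y$, and let $P$ be the Taylor polynomial of $G$ at $z$ of degree $s-1$. Then
$$|P(z_i)|\le C(|z_i-z|^s+\delta).$$
For $|z_i-z|\le h_0$, this follows from Taylor's theorem and $|G(z_i)|\le L\delta$. For $|z_i-z|>h_0$, it follows from the bounds on the coefficients of $P$. If $\sum a_i=1$, then
$$G(z)=\sum_ia_iP(z_i)-\sum_{j=1}^{s-1}\frac1{j!}D^jG(z)\Big[\sum_ia_i(z_i-z)^{\otimes j}\Big].$$
The tensor in brackets lies in the $j$th tensor power of a space of dimension at most $K$. On that tensor power, $D^jG(z)$ has norm at most $LK^{j/2}$. Hence
$$|G(z)|\le C\Phi_A(z)/\Lambda. \tag{3.1}$$
For large $\Lambda$ we obtain $|\nu_Y(z)-z|\le\Phi_A(z)\le\epsilon/2$.

On $Y\cap\pi^{-1}(\partial B)$, the straight homotopy from $\pi$ to $\pi\nu_Y$ avoids $\Theta$. So these two maps induce the same homomorphism into
$$H_m(\mathbb R^m,\mathbb R^m\setminus\{\Theta\})\cong H_m(B,\partial B).$$
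This homomorphism is nonzero, so $\pi\nu_Y$ takes the value $\Theta$. ∎

This proves Theorem 3.1(1).

**Lemma 3.5.** *Let $\epsilon$ be a radius used by the algorithm, and let $z^*\in S^\Theta$. Suppose that a branch $\gamma$ through $z^*$ is defined on $\overline B(\Theta,11\epsilon)$ and takes values in $B(z^*,h_0/2)$. If $\Phi_A\circ\gamma\le\epsilon/2$ on $\overline B(\Theta,\epsilon)$ for some stencil $A$, then $z^*$ is located with accuracy $\epsilon$.*

*Proof.* Put $\Gamma_t=\gamma(\overline B(\Theta,t\epsilon))$. For $t<11$, this set is open and closed in $\mathcal M\cap\pi^{-1}(\overline B(\Theta,t\epsilon))$, by invariance of domain and compactness. We claim that
$$w\in\mathcal M,\quad \operatorname{dist}(w,\Gamma_2)\le4\epsilon\quad\Longrightarrow\quad w\in\Gamma_{10}. \tag{3.2}$$
Indeed, the chart at $z^*$ joins $w$ to $\Gamma_2$ by a path in $\mathcal M$ of length at most $8\epsilon$. This path projects into $\overline B(\Theta,10\epsilon)$, so it stays in $\Gamma_{10}$.

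For any candidate $Y$ of radius at most $\epsilon$, the set $\nu_Y(Y)$ is connected and projects into $\overline B(\Theta,2\epsilon)$. By (3.2), it lies in $\Gamma_2$ as soon as it comes within $4\epsilon$ of $\Gamma_2$.

Let $Y_0$ be the component containing $\Gamma_1$, for the stencil $A$ and the radius $\epsilon$. It is a candidate because $\pi\gamma=\mathrm{id}$. Since $z^*\in Y_0$, we have $\nu_{Y_0}(Y_0)\subset\Gamma_2$. By Step 2, some kept candidate $Y$ of radius at most $\epsilon$, possibly $Y_0$ itself, has an enclosure meeting that of $Y_0$. Then $\nu_Y(Y)$ comes within $3\epsilon$ of $\nu_{Y_0}(Y_0)$, so $\nu_Y(Y)\subset\Gamma_2$.

Any point of $S^\Theta$ in the enclosure of $Y$ is within $3\epsilon/2$ of $\Gamma_2$. By (3.2) it lies on the branch, so it equals $z^*$. Such a point exists by Lemma 3.4. Finally, $\nu_Y$ moves the center of $Y$ by at most $\epsilon/2$, and so maps it into $\Gamma_{1/2}$. ∎

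### 3.2. Upper bounds

Let $\mathsf v(x)\in\mathbb R^K$ be the vector of all monomials in $x\in\mathbb R^m$ of degree less than $s$.

**Lemma 3.6.** *Let $\phi$ map a ball of radius $h\le1$ into $\mathbb R^{n+m}$, with derivatives of orders $1,\dots,s$ bounded by $C$. Let $x,x_1,\dots,x_k$ lie in this ball, and suppose that $\mathsf v(x)=\sum a_i\mathsf v(x_i)$. If the stencil $A=(z_i)$ satisfies $|z_i-\phi(x_i)|\le\delta\le h^s$, then*
$$\Phi_A(\phi(x))\le Ch^s\sum|a_i|.$$

*Proof.* The constant monomial gives $\sum a_i=1$. The function $F_j(y)=(\phi(y)-\phi(x))^{\otimes j}$ vanishes at $x$ and has a bounded $s$th derivative. The weights $a_i$ reproduce the value at $x$ of its Taylor polynomial. Hence $\|\sum a_iF_j(x_i)\|\le Ch^s\sum|a_i|$. Replacing $\phi(x_i)$ by $z_i$ changes this by at most $C\delta\sum|a_i|$. Finally, $|z_i-\phi(x)|^s+\delta\le Ch^s$. ∎

The next lemma takes the place of a lower bound on the sampling density. The *complexity* of a semialgebraic set refers to the number and degrees of its defining polynomials.

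**Lemma 3.7.** *Fix a chart $\phi$ and $h<h_0$ with $\delta\le h^s$. The experiments determine a compact semialgebraic set $E\subset\overline B_h$, of complexity bounded in terms of $m,s$, with two properties.*

1. *If $E\ne\emptyset$, some stencil $A$ satisfies $\Phi_A\circ\phi\le C_1h^s/2$ on $E$, where $C_1\ge1$.*
2. *The probability that $S^\Theta$ has a $p$-observable point in $\phi(\overline B_h\setminus E)$ is at most $K/(pN)$.*

*Proof.* Consider the finite sets $I\subset\overline B_h$ for which the vectors $\mathsf v(x)$, $x\in I$, are linearly independent. Order them first by cardinality, then by the volume these vectors span, and then lexicographically. For finite $X$, let $I(X)$ be the greatest such subset of $X$, and put
$$E(X)=\Big\{x\in\overline B_h:\ \mathsf v(x)=\sum_{y\in I(X)}a_y\mathsf v(y)\ \text{ for some }|a_y|\le1\Big\}.$$
Maximality and Cramer's rule give $X\subset E(X)$.

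Let $X$ consist of the points $x\in\overline B_h$ with $\phi(x)\in\bigcup_iO_i$, and set $E=E(X)$. Quantifier elimination bounds the complexity of $E$, and Lemma 3.6 gives (1).

For (2), add an independent experiment with parameter $\Theta$, and form $I$ from all $N+1$ experiments. Deleting one experiment changes $I$ only if that experiment is the sole source of a point of $I$. This holds for at most $K$ experiments. By symmetry, it holds for the new one with probability at most $K/(N+1)$. Otherwise the new experiment has no point in $\phi(\overline B_h\setminus E)$. But a $p$-observable point of $S^\Theta$ in that set would belong to the new experiment with conditional probability at least $p$. This proves (2). ∎

We quote two covering estimates.

**Lemma 3.8 ([17]; [18, Chapters 5 and 9]).**

1. *Let $f$ be a $C^s$ map from a ball in $\mathbb R^m$ of radius at most one into $\mathbb R^m$, with derivatives of orders $1,\dots,s$ bounded by $C_0$. For $0<\tau\le1$, its critical values are covered by $C(m,s,C_0)\,\tau^{-(m-1)-1/s}$ balls of radius $\tau$.*
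2. *For $0<\tau\le h$, the boundary of a semialgebraic subset of $\overline B_h$ is covered by $C(h/\tau)^{m-1}$ balls of radius $\tau$. Here $C$ depends only on $m$ and the complexity of the set.*

*Proof of Theorem 3.1(2).* The argument also applies to any larger value of $h$. We may assume that $h$ is smaller than a fixed constant, since the claim is otherwise trivial. As $h\ge1/N$, the algorithm uses a radius $\epsilon\in[C_1h^s,2C_1h^s]$.

Cover $\mathcal M_\Omega$ by $Ch^{-m}$ sets $\phi(\overline B_h)$. For each of them, put $f=\pi\phi$ and take $E$ from Lemma 3.7. We exclude three events.

(a) For some chart, $S^\Theta$ has a $p$-observable point in $\phi(\overline B_h\setminus E)$. This has probability at most $Ch^{-m}/(pN)\le Ch^{s-1}$.

(b) For some chart, $\Theta$ is within $12\epsilon$ of $f(\partial E)$. The map $f$ is Lipschitz, $\rho\le L$, and $\Theta$ is independent of $E$. Lemma 3.8(2) with $\tau=h^s$ therefore bounds the probability by
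$$Ch^{-m}\,(h/h^s)^{m-1}\,h^{sm}=Ch^{s-1}.$$

(c) For some chart, $\Theta$ is within $12\epsilon$ of a critical value of $f|_{\overline B_h}$. The sets $\phi(\overline B_h)$ lie within $2h$ of $\mathcal M_\Omega$, so their union is covered by $C$ charts of radius $h_0/2$. Applied to these charts, Lemma 3.8(1) bounds the probability by $C(h^s)^{1-1/s}=Ch^{s-1}$.

Suppose that none of these events occurs, and let $z^*\in S^\Theta$ be $p$-observable. Then $z^*=\phi(x^*)$ with $x^*\in E$ for some chart. Put $B'=B(\Theta,12\epsilon)$, and consider
$$f:E\cap f^{-1}(B')\to B'.$$
The domain is open because it avoids $\partial E$. The map is a local diffeomorphism because it has no critical points, and it is proper because $E$ is compact. It is therefore a covering of the ball $B'$, and so it is a trivial covering. The sheet through $x^*$ gives a branch with values in $\phi(E)$, a set of diameter at most $4h$. By Lemmas 3.7(1) and 3.5, $z^*$ is located with accuracy $\epsilon$.

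If all points of $S^\Theta$ are located, then $\widehat{\mathcal N}(\Theta)\ge|S^\Theta|$. Part (1) gives equality. ∎

*Proof of Theorem 3.2.* Constants may now also depend on $n,p,L'$, and we may assume that $N$ is large. Use the value of $h$ from section 2.4. Let $e(H)$ be the probability that $H$ errs on a new experiment, and let $\hat e(H)$ be its frequency of error on the data.

Only $Ch^{-m}$ cubes come within $\varrho$ of $\mathcal M_\Omega$, so only $d\le Ch^{-m}$ coefficients of $H$ affect these quantities. By quantifier elimination, the outcome at one record depends on the signs of boundedly many polynomials of bounded degree in these coefficients. On any $2N$ experiments, at most $2N^2$ records are relevant. The bound on sign patterns [3] then allows at most $\mathcal S=(CN^2)^d$ patterns of errors.

The relative Vapnik–Chervonenkis inequality [7, Theorem 5.1] gives, with probability at least $1-1/N$,
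$$e(H)\le2\hat e(H)+C\,\frac{\log\mathcal S+\log N}{N}\le2\hat e(H)+Ch^{s-1}\qquad\text{for all }H.$$
Let $H^*$ be a Taylor polynomial of $D_UG$ on each relevant cube. Then $\|H^*(z')-D_UG(z)\|\le Ch^{s-1}$ whenever $z\in\mathcal M_\Omega$ and $|z'-z|\le\varrho$. By (A4), $e(H^*)\le Ch^{s-1}$. Hence $\mathbb E\,e(\widehat H)\le Ch^{s-1}$.

The area formula gives $\mathbb E|S^\Theta|\le L^2$, so $\mathbb P(|S^\Theta|>N)\le L^2/N$. Thus, with probability at least $1-Ch^{s-1}$, the field $\widehat H$ gives the true label of every $p$-observable $z^*\in S^\Theta$ throughout $\overline B(z^*,\varrho)$.

It remains to pass from $z^*$ to its center. In each chart of the preceding proof, let $q$ be the Taylor polynomial of $\phi$ of degree $s-1$. Then $|q-\phi|\le C_3h^s$ on $\overline B_h$. Set $C_2=2C_3+4C_1$. For each label $\ell$, the set
$$E_\ell=\{x\in\overline B_h:\ \widehat H\text{ gives the label }\ell\text{ throughout }\overline B(q(x),\varrho/2)\}$$
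is semialgebraic of bounded complexity. Exclude (a)–(c), and also (b) with $E_\ell$ in place of $E$. This costs probability at most $Ch^{s-1}$.

If $z^*=\phi(x^*)$ has label $\ell$, then $x^*\in E_\ell$. Its branch over $\overline B(\Theta,\epsilon)$ avoids $\phi(\partial E_\ell)$, so it stays in $\phi(E_\ell)$. The center is therefore within $\epsilon+C_3h^s\le\varrho/2$ of $q(E_\ell)$, and it receives the label $\ell$. ∎

### 3.3. Lower bounds

**Lemma 3.9.** *Let $G_\omega$ be systems indexed by binary vectors $\omega=(\omega_j)$. Let $R_j'\subset R_j$ be measurable parameter sets, with the $R_j$ pairwise disjoint. Suppose that changing $\omega_j$ leaves $S^\Theta$ unchanged for $\Theta\notin R_j$, and changes $|S^\Theta|$ for almost every $\Theta\in R'_j$.*

*Let each experiment report all of $S^\Theta$ exactly with probability $p$, and nothing otherwise. If $p\,\mathbb P(\Theta\in R_j)\le\min\{C/N,1/2\}$ for all $j$, then every method satisfies, for some $\omega$,*
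$$\mathbb P\Big(\widehat{\mathcal N}(\Theta)\ne|S^\Theta|,\ \Theta\in\bigcup_jR_j'\Big)\ge\tfrac12\,4^{-C}\sum_j\mathbb P(\Theta\in R'_j).$$

*Proof.* Choose $\omega$ uniformly. With probability at least $4^{-C}$, no reporting experiment has its parameter in $R_j$. On this event the data do not depend on $\omega_j$. At almost every point of $R'_j$, the prediction is then wrong with conditional probability at least $1/2$. Sum over $j$. ∎

*Proof of Theorem 3.1(3).* Let $\mathcal D=(-4,4)^n\times(-1,2)^m$, and write $\Theta=(\theta',\theta_m)$. Choose a smooth nondecreasing function $b$ that vanishes on $[0,1]$, with $b(-1)=-2$ and $b(2)=2$. Choose $\psi\in C_c^\infty((0,1)^m)$ such that $0<u+\psi(\theta',u)<1$ on the open cube and $\partial_u\psi<-1$ somewhere.

Let $1/t\ge4$ be an integer, and let $j$ range over $\{0,\dots,1/t-1\}^m$. Put
$$F_\omega(\theta',u)=\tfrac12+t^{s-1}u+b(u)+t^s\sum_j\omega_j\,\psi\big((\theta',u)/t-j\big),$$
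$$G_\omega=\big(\theta_m-F_\omega(\theta',u_1),\,-u_2,\dots,-u_n\big).$$
The derivatives of orders $1,\dots,s$ are bounded independently of $t,\omega,n$. The rows of $DG_\omega$ are orthogonal and have length at least one. The zero set is a Lipschitz graph over a bounded subset of $\mathbb R^m$. So (A1) and (A2) hold for $L\ge L_0(m,s)$.

The bit $\omega_j$ affects only the parameters in the box
$$R_j=\Big\{\Theta:\ \big(\theta'/t,\ (\theta_m-\tfrac12)/t^s\big)\in j+(0,1)^m\Big\},$$
which has volume $t^{m+s-1}$. If $\omega_j=0$, there is exactly one steady state throughout $R_j$. If $\omega_j=1$, there are at least three on a subset $R_j'$ that fills a fixed fraction of $R_j$. Take the uniform density and $1/t=\lceil(pN)^{1/(m+s-1)}\rceil+3$. Lemma 3.9 gives
$$W\ge ct^{s-1}\ge c\min\{1,(pN)^{-(s-1)/(m+s-1)}\}.$$

For $\delta>0$, take instead $1/t=\lceil\delta^{-1/s}\rceil+3$ and $\omega_j=j_m\bmod2$. We compare two models in which all steady states are reported. The first has the system $G_\omega$, exact records, and parameters uniform on $(0,1)^{m-1}\times(0,7/8)$. In the second, both the system and the parameter law are translated by $t^s\le\delta$ in the direction of $\theta_m$, and the recording error undoes this translation.

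The data have the same law in both models. The numbers of steady states differ on every $R_j'$ with $j_m$ odd, and both densities are at least one there. So one of the two models has $W\ge ct^{s-1}\ge c\min\{1,\delta^{1-1/s}\}$. ∎

## 4. Generic Systems and Examples

### 4.1. The optimal exponent for generic systems

In this subsection $\delta=0$, the density satisfies $1/L\le\rho\le L$ on $\Omega$, and all steady states at almost every parameter are $p$-observable. Fix an open set $\Omega'$ whose closure lies in $\Omega$, and put
$$W'=\mathbb P\big(\widehat{\mathcal N}(\Theta)\ne|S^\Theta|,\ \Theta\in\Omega'\big).$$

The *corank* of $z_0=(U_0,\Theta_0)\in\mathcal M_\Omega$ is $r=\dim\ker D_UG(z_0)$. It equals the corank of $\pi|_{\mathcal M}$ at $z_0$. Let $x'\in\mathbb R^{m-r}$ be the projection of $\Theta-\Theta_0$ onto the range of the differential of $\pi|_{\mathcal M}$. Let $y\in\mathbb R^r$ be the projection of $U-U_0$ onto $\ker D_UG(z_0)$. Then $x=(x',y)$ is a coordinate system on $\mathcal M$ near $z_0$, which we call *adapted*. After a rigid motion of the parameter space, $\pi$ takes the form
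$$f(x)=(x',g(x)),\qquad Dg(0)=0.$$
We write $M(x)=D_yg(x)\in\mathbb R^{r\times r}$.

**Definition 4.1.** A point of corank $r\ge1$ is *transversal* if $DM(0)$ is surjective. It is *simple* if, in addition, $D_yM(0)$ is injective. A system is *generic of corank $r_*\ge1$* if:

- all points of positive corank over $\overline{\Omega'}$ are transversal and have corank at most $r_*$;
- for each $1\le r\le r_*$, there is a simple point of corank $r$ over $\Omega'$.

Simple points of corank one are folds, and transversality forces $r_*^2\le m$. The name comes from the Thom–Boardman theory [10]: for a generic smooth map, all singular points are transversal, and the simple ones are dense among those of each corank.

Define
$$\beta_r=\frac{s+r^2+r-2}{m+r},\qquad \beta=\min_{1\le r\le r_*}\beta_r.$$

**Theorem 4.2.** *Let $G_0$ be generic of corank $r_*$ and satisfy (A1) and (A2) with $L/2$ in place of $L$. Let $\mathcal U_\eta$ be the set of systems that satisfy (A1), (A2) and $\|G-G_0\|_{C^s}\le\eta$. For every small $\eta>0$ and all large $pN$, the following statements hold, with constants independent of $p$ and $N$.*

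1. *Algorithm 2.1 has $W'\le C(pN)^{-\beta}$ for every $G\in\mathcal U_\eta$. If two coranks attain the minimum $\beta$, this bound is multiplied by $\log(pN)$.*
2. *With the observations of Lemma 3.9, every method has $W'\ge c(pN)^{-\beta}$ for some $G\in\mathcal U_\eta$.*

For $m\le3$ or $n=1$, the exponent is $s/(m+1)$. When points of corank two are present, they lower the exponent as soon as $s>4(m+1)$, although they have codimension four.

*Proof of (1).* Cover the zeros of $G_0$ over $\overline{\Omega'}$ by the inner halves of finitely many adapted coordinate balls lying over $\Omega$. Choose the balls so small that $\|M\|\le1$ and $DM$ has a bounded right inverse on each.

For $G\in\mathcal U_\eta$, the zeros over $\overline{\Omega'}$ stay away from $\partial\mathcal D$ by (A1). By compactness they approach the zeros of $G_0$ as $\eta\to0$. For small $\eta$, the implicit function theorem shows that the same affine functions $x',y$ give charts for $G$, with the same properties and uniform bounds.

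*Step 1: one steady state.* Fix a chart $\phi$ with $r\ge1$ and a point $x$ in its inner half. Suppose that the singular values of $M(x)$ are $0<\lambda_1\le\dots\le\lambda_r$. Put $h=\kappa\lambda_1^{2/s}$, where $\kappa$ is a small constant. We claim that, when the algorithm is run at the parameter $f(x)$,
$$\mathbb P\big(\phi(x)\text{ is not located}\big)\le C\exp\Big(-c\,pN\,h^m\prod_{i=1}^r(\lambda_i+h)\Big). \tag{4.1}$$
This is trivial if $h<1/N$, so assume that $h\ge1/N$. The constants in this step do not depend on $\kappa$.

The image of $B(x,h/2)$ under $M$ contains a ball of radius $ch$ around $M(x)$. So at some $\tilde x\in B(x,h/2)$, the matrix $M(\tilde x)$ has singular values $\lambda_i+c_1h$. Then $\|Df(\tilde x)^{-1}\|\le C/h$. Since $Df$ is Lipschitz, there is a ball $B(\tilde x,c_2h)\subset B(x,h)$ on which $f$ is injective and
$$|\det Df|=|\det M|\ge c\prod_i(\lambda_i+h).$$

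Inside this ball, choose $K$ balls of radius $c_3h$ around a scaled copy of a fixed unisolvent set for polynomials of degree less than $s$. For small $c_3$, any choice of one point from each ball has Lagrange polynomials bounded by $C$ on $B(x,h)$. One experiment contains a point of a given small ball with probability at least $c\,p\,h^m\prod(\lambda_i+h)$. So all $K$ balls are hit, except with the probability in (4.1). In that case Lemma 3.6 gives a stencil with $\Phi_A\circ\phi\le C_4h^s/2$ on $B(x,h)$, where $C_4\ge1$.

Choose a radius $\epsilon\in[C_4h^s,2C_4h^s]$ of the algorithm. Then $\epsilon\le C\kappa^s\lambda_1^2$. Since $\|Df(x)^{-1}\|\le C/\lambda_1$, the inverse function theorem gives an inverse of $f$ on $B(f(x),c\lambda_1^2)$, with Lipschitz constant $C/\lambda_1$. For small $\kappa$, this inverse is defined on $\overline B(f(x),11\epsilon)$ and stays within $C\kappa^s\lambda_1<h$ of $x$ there. Lemma 3.5 now proves (4.1).

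In a chart with $r=0$, the same argument with $h=\kappa$ gives the bound $Ce^{-cpN}$.

*Step 2: integration.* A wrong count implies that some steady state is not located. By Sard's theorem and the area formula, each chart contributes to $W'$ at most a constant times the integral of (4.1) against $|\det M(x)|\,dx$.

The submersion $M$ sends Lebesgue measure to a measure with bounded density. In terms of ordered singular values, Lebesgue measure on $\mathbb R^{r\times r}$ has density proportional to $\prod_{i<j}(\lambda_j^2-\lambda_i^2)$. It therefore suffices to integrate (4.1) against
$$\prod_{i=1}^r\lambda_i^{2i-1}\,d\lambda_i.$$

Let $t_i$ be the least power of two that is at least $\max\{\lambda_i,\lambda_1^{2/s}\}$. Then $t_1\le\dots\le t_r\le1$. The region with given $t_1,\dots,t_r$ has $\lambda_1\le t_1^{s/2}$ and $\lambda_i\le t_i$, so it contributes at most
$$C\,t_1^s\prod_{i=2}^rt_i^{2i}\ \exp\Big(-c\,pN\,t_1^m\prod_{i=1}^rt_i\Big).$$
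Write $t_i=2^{-(k_i+\dots+k_r)}$ with integers $k_l\ge0$, and put $w_l=2^{-(m+l)k_l}$. Since $s+\sum_{i=2}^l2i=(m+l)\beta_l$, the total is at most
$$C\sum_{k_1,\dots,k_r\ge0}\ \prod_l w_l^{\beta_l}\ \exp\Big(-c\,pN\prod_lw_l\Big).$$

Let $l_0$ minimize $\beta_l$ over $l\le r$, and put $\beta'=\beta_{l_0}\ge\beta$. The sum over $k_{l_0}$ is at most
$$C\prod_{l\ne l_0}w_l^{\beta_l-\beta'}\cdot\min\Big\{\frac1{pN},\ \prod_{l\ne l_0}w_l\Big\}^{\beta'}.$$
The remaining sums converge geometrically for the indices with $\beta_l>\beta'$. The equation $\beta_l=\beta'$ is quadratic in $l$, so it has at most one further solution. Such an index contributes a factor $C\log(pN)$, which is absorbed if $\beta'>\beta$. ∎

*Proof of (2).* Take a simple point $z_0$ of $G_0$ over $\Omega'$, with corank $r$ such that $\beta_r=\beta$. Work in its adapted chart, and put $h=(pN)^{-1/(m+r)}$. We will displace many small pieces of folds near $z_0$.

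*Step 1: rescaling.* Near $0$, the set $\Sigma=M^{-1}(0)$ is a manifold of dimension $m-r^2$. Since $z_0$ is simple, $f|_\Sigma$ is an immersion at $0$. So any fixed small neighborhood of $0$ contains at least $ch^{r^2-m}$ points $x_j\in\Sigma$ whose images are $C_5h$ apart, for any fixed $C_5$. Write
$$f(x_j+h\xi)=f(x_j)+A_jf_j(\xi),\qquad A_j=\begin{pmatrix}hI&0\\ hD_{x'}g(x_j)&h^2I\end{pmatrix}.$$
Then $\det A_j=h^{m+r}$. Since $D_yg(x_j)=0$, the maps $f_j$ are bounded in $C^s$ on the unit ball. If the neighborhood and $h$ are small, they are as close in $C^2$ as we wish to
$$Q(\xi)=\big(\xi',\ \tfrac12D^2g(0)[\xi,\xi]\big).$$

*Step 2: a fold of $Q$.* Since $D_y^2g(0)\ne0$, there are unit vectors $w,e\in\mathbb R^r$ with $e\cdot D_y^2g(0)[w,w]>0$. By transversality, there is $\xi_*$ with $|\xi_*|<1/2$ such that the matrix $DM(0)\xi_*$ has kernel $\mathbb Rw$ and range $e^\perp$.

Near $\xi_*$, take as coordinates the $m-1$ components $\zeta$ of $Q$ orthogonal to $(0,e)$, together with $u=(0,w)\cdot(\xi-\xi_*)$. Then $Q=(\zeta,F(\zeta,u))$. At $\xi_*$ we have
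$$F_u=0,\qquad F_{uu}=e\cdot D_y^2g(0)[w,w]>0.$$
The same construction gives $f_j=(\zeta,F_j(\zeta,u))$ on a box $I\times[-a,a]$ independent of $j$ and $h$. After shrinking $a$ and then $I$, we may assume that $\partial_u^2F_j\ge c$ and that each $F_j(\zeta,\cdot)$ has its minimum in $(-a/2,a/2)$.

*Step 3: perturbation.* Let $\chi$ be a smooth cutoff supported inside this box and equal to one on $I'\times[-a/2,a/2]$, where $I'$ is a smaller box. When $\omega_j=1$, replace $F_j$ by $F_j+\kappa h^{s-2}\chi$, with $\kappa$ small.

Strict convexity in $u$ is preserved. For $\zeta\in I'$, the minimum rises by $\kappa h^{s-2}$, so each value between the old and new minima loses two preimages. In the original variables these values form a set $R_j'$ of volume at least $c\kappa h^{s+m+r-2}$. All affected parameters lie in $R_j=f(x_j)+A_j(B_C)$, which has volume $Ch^{m+r}$. The sets $R_j$ lie in $\Omega'$, and they are disjoint for large $C_5$.

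The total change $b_\omega$ of $f$ is a sum of disjointly supported bumps of width $h$ and height $\kappa h^s$. Hence $\|b_\omega\|_{C^s}\le C\kappa$. To realize it by a system, put
$$\Psi_\omega(z)=z+\chi_0(z)\big(0,b_\omega(x(z))\big),\qquad G_\omega=G_0\circ\Psi_\omega^{-1}.$$
Here $x(z)$ is the affine map that gives the adapted coordinates. The fixed cutoff $\chi_0$ is supported where the chart describes all of $\mathcal M$, and equals one near the perturbed pieces. For small $\kappa$, the map $\Psi_\omega$ is a diffeomorphism $C^s$-close to the identity, so $G_\omega\in\mathcal U_\eta$. On the zero set of $G_\omega$, the projection is $f+b_\omega$. Lemma 3.9 gives
$$W'\ge c\,h^{r^2-m}\,h^{s+m+r-2}=c\,(pN)^{-\beta}.\qquad∎$$

### 4.2. The Gray–Scott model

The test problem of [19] is
$$G=\big(-uv^2+\theta_1(1-u),\ \ uv^2-(\theta_1+\theta_2)v\big).$$
Take $\Omega=(a,0.3)\times(0,0.08)$ with small $a>0$, and put $\sigma=\theta_1+\theta_2$. On the trivial branch $(u,v)=(1,0)$, the matrix $D_UG$ is invertible. The other steady states satisfy
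$$0<u<1,\qquad v=\frac{\sigma}{u},\qquad \theta_1=\frac{\sigma^2}{u(1-u)},$$
and there $\det D_\Theta G=-(1-u)v\ne0$. By compactness, (A1) and (A2) hold for every $s$, with suitable $\mathcal D$ and $L$. Theorem 3.1 thus applies even if only stable states are observed, in which case it locates the observable ones.

In the coordinates $(\sigma,u)$, the only singular points of $\pi$ are folds at $u=1/2$. They lie over the curve $\theta_1=4\sigma^2$. Let $\Omega'$ meet this curve. With data as in section 4.1, Theorem 4.2 applies with $r_*=1$. For every $s$, the algorithm of order $s$ therefore has
$$W'\le C_s(pN)^{-s/3}.$$

Now consider a method that sees only the pairs $(\Theta_i,|S^{\Theta_i}|)$. Translating the system by $1/N$ in $\theta_2$ changes the number of steady states on a strip of width $1/N$. With probability bounded below, no experiment falls in this strip. So the method has $W'\ge c/N$ for one of the two systems. The positions of the steady states thus improve the rate for the phase diagram by an arbitrarily large power of $N$.

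### 4.3. Crossing branches

Transcritical and symmetric pitchfork bifurcations violate (A1). For analytic systems the target functions still give a rate, though without a certificate.

**Proposition 4.3.** *Let $D\subset\mathbb R^n$ and $\Omega$ be open boxes. Let $G$ be real analytic near $\overline D\times\overline\Omega$, with no zeros on $\partial D\times\overline\Omega$, and count the steady states in $D$. Suppose that the set $\Delta\subset\overline\Omega$ of parameters having a steady state with $\det D_UG=0$ has measure zero. Assume (A3) with $\delta=0$, and let all steady states at almost every parameter be $p$-observable. For every $\eta>0$, thresholding the target functions of a sufficiently high order gives $W=O(N^{-1+\eta})$. The order and the constant depend on $G$ and $\eta$, and the constant also on $p$ and $L$.*

*Proof.* Allow stencils of size $\binom{n+m+s-1}{s-1}$. Put $\Phi=\min_A\Phi_A$ and $h=N^{-\eta/(n+m)}$. Cover the product of the boxes by $Ch^{-n-m}$ balls of radius $h$. The proofs of Lemmas 3.6 and 3.7 apply in dimension $n+m$, with translations as charts. So, with probability $1-O(N^{-1+\eta})$, we have $\Phi\le\tau:=Ch^s$ on $S^\Theta$. The proof of (3.1) gives $|G|\le C\Phi$ on the whole product.

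The set $\Delta$ is compact and subanalytic, of dimension less than $m$. Its $1/N$-neighborhood therefore has measure $O(1/N)$ [18]. For $\Theta$ outside this neighborhood, the Łojasiewicz inequality [6] gives
$$|G|+|\det D_UG|\ge cN^{-\alpha}\quad\text{on }\overline D\times\{\Theta\},$$
where $\alpha$ does not depend on $s$. Choose $s$ so large that $\tau=o(N^{-2\alpha})$.

By the inverse function theorem, each $U\in\overline D$ with $\Phi(U,\Theta)\le\tau$ is within $CN^\alpha\tau=o(\sqrt\tau)$ of a steady state. Distinct steady states are at least $cN^{-\alpha}$ apart, which is much larger than $\sqrt\tau$. Hence a maximal $\sqrt\tau$-separated subset of $\{U\in\overline D:\Phi(U,\Theta)\le\tau\}$ has exactly one point for each steady state. ∎

## 5. Conclusion

We have determined the optimal rate at which the number of steady states of an unknown system can be learned from incomplete data. One algorithm attains the optimal exponent both in the worst case and near each generic system, and every steady state that it reports exists. Missing observations only replace $N$ by $pN$, and the number of unknowns does not affect the worst-case rate.

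Several questions remain. Our algorithm is not a neural network, and its running time is a polynomial of high degree in the number of records. The lower bounds apply to the networks of [19], but we do not know whether training those networks attains them. A logarithmic gap remains for stability and for ties between coranks. The optimal rates for crossing branches, for random noise of fixed size, and for adaptively chosen experiments are not determined here.
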